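# The Global $\mathcal L_2$ Gain of Extended $H_\infty$ Attitude Filters on $SO(3)$ with Fixed Vector Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_\infty$ attitude filter of Aslam and Haydar is tuned by a level $\gamma$, which is meant to bound the energy gain from the disturbances to the sine of the error angle. This paper asks what gain the filter actually has. The reference directions are fixed and not all parallel, and the initial error is zero. Upper bounds and exact values assume that the matrix gain starts at its stationary value, but they do not restrict the size of the disturbances or errors. Let $\gamma_*$ be the optimal level of the linearized problem. For $2\gamma_*/\sqrt3\le\gamma\le\infty$, a range which includes the Multiplicative Extended Kalman Filter, the gain is at most $C\gamma_*$, with $C$ independent of the sensor geometry. In the same range, the invariant version of the filter has exactly the gain of its linearization. For axisymmetric geometries, the gain of the invariant version is found for every $\gamma>\gamma_*$. Close to $\gamma_*$, the original filter violates its design level, with errors below $\pi/2$, unless the sensor information is isotropic. For two orthogonal, equally weighted directions, its gain diverges at the exact order $(\gamma-\gamma_*)^{-1/4}$.

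## 1 Introduction

Attitude is commonly estimated by combining a gyroscope with measurements of known directions, and the standard algorithm is the Multiplicative Extended Kalman Filter (MEKF) [2]. Worst-case filtering seeks instead a bound on the energy gain from the disturbances to the estimation error. Filters of this kind have been proposed for quaternions [3], for matrix Lie groups [4], and directly on $SO(3)$ by Aslam and Haydar [1]. The last of these adds a term $\gamma^{-2}P^2$ to the Riccati equation of the MEKF. It is stated in [1] that the gain is then at most $\gamma$ for angular errors below $\pi/2$.

The derivation in [1] evaluates the dissipation inequality with a feedback matrix that depends on the unknown error, whereas the filter uses the small-error limit of this matrix. The gain of the implemented filter is therefore left undetermined. It is natural to ask what this gain is, and whether lowering $\gamma$ lowers it.

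Earlier results do not settle this. A strict gain bound for a linearization persists locally [5], but on a neighborhood that depends on the tuning. Convergence without disturbances is known almost globally for complementary filters [6] and for special cases of the MEKF [7], and locally for the invariant extended Kalman filter [8]. Minimum energy filters [10], [11] address a different criterion. The closest gain result is due to Berkane and Tayebi [9, Theorem 5]. They prove inverse optimal disturbance attenuation for an observer which has isotropic weights and a state-dependent gain, and which is driven by a reconstructed attitude. We know of no earlier exact global gain, or global gain bound independent of the geometry, for the Riccati-based filters considered here.

We study the filter of [1], which we call the *standard filter*, and an *invariant filter* which differs from it in one term. Under the assumptions listed in the abstract, the contributions are as follows.

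1. The standard filter has finite gain on all of $SO(3)$ for each $\gamma>\gamma_*$. For $\gamma\ge2\gamma_*/\sqrt3$, the gain is within an absolute factor of $\gamma_*$, however close to parallel the references are (Theorem 2).
2. For $\gamma\ge2\gamma_*/\sqrt3$, the global gain of the invariant filter equals its linearized gain. For axisymmetric geometries, a scalar inequality determines the gain for all $\gamma>\gamma_*$ (Theorem 3).
3. The guarantee stated in [1] holds for all $\gamma>\gamma_*$ if and only if the information matrix is a multiple of the identity. If the smallest eigenvalue of this matrix has multiplicity two, the gain tends to infinity as $\gamma\downarrow\gamma_*$, even within an arbitrarily small fixed error angle (Theorem 4).

Section 2 defines the gain and derives the error system. Section 3 proves the three theorems. Section 4 evaluates the exact gain for two sensor arrangements, and Section 5 concludes.

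### 1.1 Notation

For $x\in\mathbb R^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$, and $\vee$ is the inverse map. We write $[A,B]=AB-BA$. The Euclidean norm is $|\cdot|$, and $e_1,e_2,e_3$ is the standard basis. The coordinate index $j$ is read modulo 3.

## 2 Problem Formulation

As in [1], the system is

$$\dot R=R(\omega+g\delta)^\times,\qquad y_i=R^\top r_i+k_i\varepsilon_i .\tag{1}$$

Here $g,k_i>0$, the measured rate $\omega$ is locally integrable, and the disturbances $\delta,\varepsilon_i$ are locally square integrable. The finitely many references $r_i$ are constant and not all parallel. With $\hat y_i=\hat R^\top r_i$, consider

$$\begin{aligned}\dot{\hat R}&=\hat R(\omega-Pl)^\times,\qquad l=\sum_i k_i^{-2}\,\hat y_i\times y_i,\\ \dot P&=[P,\Omega^\times]+P\Big(\sum_i k_i^{-2}\hat y_i^\times\hat y_i^\times\Big)P+g^2I+\gamma^{-2}P^2 .\end{aligned}\tag{2}$$

The standard filter has $\Omega=\omega$. The invariant filter has $\Omega=\omega-Pl$, in the spirit of [4], [8]. For $\gamma=\infty$ these are, respectively, the MEKF as written in [1] and the invariant extended Kalman filter.

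The information matrix is $M=-\sum_i k_i^{-2}r_i^\times r_i^\times$. We choose the reference frame so that $M=\operatorname{diag}(m_1,m_2,m_3)$, with the eigenvalues in increasing order. Since $M=\operatorname{tr}(A)I-A$ with $A=\sum_i k_i^{-2}r_ir_i^\top\succeq0$,

$$0<m_1\le m_2\le m_3\le m_1+m_2 .\tag{3}$$

The optimal level of the linearized problem is $\gamma_*=m_1^{-1/2}$. For $\gamma\in(\gamma_*,\infty]$, put

$$\mu=\gamma^{-2},\qquad n_j=\sqrt{m_j-\mu},\qquad N_*=\operatorname{diag}(n_1,n_2,n_3).$$

The penalty variable of [1] is $z=\frac12(\hat R^\top R-R^\top\hat R)^\vee$. Its norm is the sine of the error angle. The *global gain* is the least $\Gamma$ such that

$$\int_0^T|z|^2dt\le\Gamma^2\int_0^T\Big(|\delta|^2+\sum_i|\varepsilon_i|^2\Big)dt\tag{4}$$

for all $T$ and all disturbances, when $\hat R(0)=R(0)$ and $P(0)$ has the stationary value $g\hat R(0)^\top N_*^{-1}\hat R(0)$. We denote it by $\Gamma_{\rm std}$ or $\Gamma_{\rm inv}$. At zero initial error, the guarantee stated in [1] is (4) with $\Gamma=\gamma$, for errors below $\pi/2$.

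To obtain an autonomous error system, define

$$E=\hat RR^\top,\qquad N=g\hat RP^{-1}\hat R^\top,\qquad u=-g^{-1}\hat RPl,$$

$$d=-\hat R\delta,\qquad w=M^{-1/2}\sum_i k_i^{-1}r_i\times\hat R\varepsilon_i .$$

Differentiating, and using $gt$ as the time variable from now on, gives

$$\begin{aligned}\dot E&=(u+d)^\times E,\qquad Nu=-\psi-M^{1/2}w,\\ \dot N&=\kappa[u^\times,N]+N_*^2-N^2,\end{aligned}\tag{5}$$

where $\psi=\sum_i k_i^{-2}r_i\times Er_i$. The standard filter has $\kappa=1$, and the invariant filter has $\kappa=0$. Initially $E=I$ and $N=N_*$.

The linear map $(\varepsilon_i)\mapsto w$ has orthonormal rows. Hence $|w|^2\le\sum_i|\varepsilon_i|^2$, and each $w$ is attained with equality. Moreover, any solution of (5) comes from (1)–(2), for any $\omega$: in the original time, solve $\dot{\hat R}=\hat R\omega^\times+gu^\times\hat R$ and put $R=E^\top\hat R$. We may therefore replace the integrand on the right of (4) by

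$$W=|d|^2+|w|^2 .$$

We may also prescribe $u$ and $d$ freely, and read off $w$ from (5).

Let $(\eta,v)$ be a unit quaternion of $E$, so that $E=I+2\eta v^\times+2v^\times v^\times$. The penalty variable equals $-2\eta\hat R^\top v$. Only its norm matters, so we write $z=2\eta v$ henceforth. Substitution gives the known formula (cf. [9, Lemma 1])

$$\psi=Mz+b,\qquad b=2v\times Mv,\qquad b_j=2(m_{j+2}-m_{j+1})v_{j+1}v_{j+2}.\tag{6}$$

The vector $b$ is orthogonal to both $z$ and $Mz$. If $\dot E=\xi^\times E$, then $2\dot v=\eta\xi+\xi\times v$. Thus, for every constant symmetric $X$,

$$\tfrac{d}{dt}\,(2v^\top Xv)=\xi^\top(Xz+2v\times Xv).\tag{7}$$

Two further properties of (5) will be used. First, while $u$ is parallel to $e_j$, the vector $y=Ne_j-n_je_j$ satisfies

$$\dot y=\kappa\,u\times y-(N+n_jI)y .\tag{8}$$

In particular, $y=0$ persists. Second, (5) is unchanged if we divide $M,\mu$ by $c^2$, divide $N,u,d,w$ by $c$, and multiply time by $c$. This multiplies $\gamma$, $\gamma_*$ and the gain by $c$, so one eigenvalue of $M$ may be normalized.

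**Lemma 1.** *If $N(0)=N_*$, the eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ of $N(t)$ satisfy*

$$\lambda_1\ge n_1,\qquad\lambda_3\le n_3,\qquad\lambda_1+\lambda_2\ge n_1+n_2 .$$

*In particular, solutions of (5) exist for all time.*

*Proof.* The functions $\lambda_1$, $\lambda_3$ and $S=\lambda_1+\lambda_2$ are absolutely continuous. By their variational characterizations, their derivatives are obtained almost everywhere by evaluating $\dot N$ on the corresponding eigenvectors. The commutator contributes zero. Thus $\dot\lambda_1\ge n_1^2-\lambda_1^2$ and $\dot\lambda_3\le n_3^2-\lambda_3^2$, which give the first two bounds. Since $n_1\le\lambda_1\le\lambda_2$,

$$\dot S\ge n_1^2+n_2^2-\lambda_1^2-\lambda_2^2\ge n_2^2-(S-n_1)^2 .$$

Scalar comparison gives the third bound. ∎

Finally, put

$$h_j=\frac1{m_j+n_j^2},\qquad\sigma_j=n_jh_j,\qquad\Gamma_j^2=\frac1{h_jm_j^2}=\frac{2m_j-\mu}{m_j^2}.$$

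The linearization of (5) is $n_j\dot z_j=-m_jz_j-\sqrt{m_j}\,w_j+n_jd_j$. Its gain on axis $j$ is $\Gamma_j$, and the largest of these is

$$\Gamma_1=\gamma_*\sqrt{2-\gamma_*^2/\gamma^2}<\gamma .\tag{9}$$

When $N=N_*$, the error velocity $\xi=u+d$ obeys $n_j\xi_j+\psi_j=n_jd_j-\sqrt{m_j}\,w_j$. The least value of $W$ which produces a given $\xi$ is therefore

$$L(E,\xi)=\sum_jh_j(n_j\xi_j+\psi_j)^2 .\tag{10}$$

By (8), this formula also applies to the standard filter when $u$, $d$ and $v$ stay parallel to $e_1$. Holding $E$ at a rotation about $e_1$ costs $L=\Gamma_1^{-2}|z|^2$ per unit time. Hence both global gains are at least $\Gamma_1$.

## 3 Gain Derivation

### 3.1 Upper Bounds for the Standard Filter

The trace potential of [6], [7] gives a finite gain, but the bound deteriorates as the references become parallel. To remove this dependence, we use a logarithmic storage function which also involves the matrix $N$.

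**Theorem 2.** *For every $\gamma>\gamma_*$,*

$$\Gamma_{\rm std}^2\le\frac{2m_3n_3}{m_1^2n_1}.\tag{11}$$

*Moreover, there is an absolute constant $C\ge2/\sqrt3$ such that $\Gamma_{\rm std}\le C\gamma_*$ whenever $2\gamma_*/\sqrt3\le\gamma\le\infty$. In particular, the design level is met on all of $SO(3)$ when $\gamma\ge C\gamma_*$.*

*Proof.* Put $\Pi=N^{-1}$, $U=2v^\top Mv$ and $G=\psi^\top\Pi\psi$. By (5), (7) and Young's inequality,

$$\dot U=\psi^\top(u+d)\le-\tfrac12G+w^\top M^{1/2}\Pi M^{1/2}w+d^\top Nd .\tag{12}$$

Lemma 1 and (6) give $G\ge m_1^2|z|^2/n_3$. The last two terms are at most $(m_3/n_1)W$, because $n_1n_3\le m_3$. Integration proves (11).

For the second assertion, normalize $m_3=1$ and write $n=n_1$. Below, $c$ and $K$ denote positive absolute constants which may change from line to line. The hypothesis is $\mu\le\frac34m_1$. Together with (3), it gives

$$\tfrac14m_1\le n^2\le m_1,\qquad m_2\ge\tfrac12,\qquad n_2^2\ge\tfrac18,\qquad n_3-n_2\le\frac{m_1}{2n}\le2n .$$

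By Lemma 1, it follows that

$$\lambda_1\ge n,\qquad\tfrac16\le\lambda_2\le\lambda_3\le1,\qquad\lambda_3-\lambda_2\le\lambda_1+n\le2\lambda_1 .\tag{13}$$

Write $Ne_1=\alpha e_1+\beta$ with $\beta\perp e_1$, and define

$$\rho=\alpha/n\ge1,\qquad F=|Ne_1|^2-n^2=|\beta|^2+\alpha^2-n^2,\qquad H=u^\top Nu .$$

*Step 1: the potential $U$.* For a unit vector $x\perp e_1$, Cramer's rule and Hadamard's inequality give

$$x^\top\Pi x\le\frac{\alpha\lambda_3}{\lambda_1\lambda_2\lambda_3}\le6\rho .$$

Hence $\operatorname{tr}(\Pi M)\le m_1/n+12\rho\le16\rho$. Using (5) and (12), we obtain

$$\dot U\le-\tfrac12G+16\rho W,\qquad H\le2G+32\rho W,\tag{14}$$

$$|x^\top u|\le\sqrt{6\rho H}\,|x|\quad\text{for all }x\perp e_1 .\tag{15}$$

*Step 2: the entry $\alpha$.* By (5), $\dot\alpha=-F+2u^\top a$, where $a=Ne_1\times e_1$ and $|a|=|\beta|$. Let $f_1,f_2,f_3$ be the coordinates of $e_1$ in an orthonormal eigenbasis of $N$. Then $F=\sum_j(\lambda_j^2-n^2)f_j^2$, and the first coordinate of $a$ in this basis is $\pm(\lambda_3-\lambda_2)f_2f_3$. By (13),

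$$a^\top\Pi a\le2(\lambda_3-\lambda_2)f_3^2+6|\beta|^2\le12(\lambda_3^2-n^2)f_3^2+6F\le18F .$$

Consequently,

$$\dot\alpha\le-F+2\sqrt{18FH}\le-\tfrac12F+K(G+\rho W).\tag{16}$$

*Step 3: the weakly observed axis.* Let $Y=2n|v|^2$ and $z_\perp=z-z_1e_1$. The first row of the equation for $u$ reads $\alpha u_1+\beta^\top u=-m_1z_1-b_1-\sqrt{m_1}\,w_1$. Thus (7) gives

$$\dot Y=-\rho^{-1}\big(m_1z_1^2+\sqrt{m_1}\,z_1w_1+z_1b_1+z_1\beta^\top u\big)+nz_\perp^\top u+nz^\top d .$$

Since $G\ge|\psi|^2=|Mz|^2+|b|^2$, we have $|z_\perp|\le2\sqrt G$ and $|b|\le\sqrt G$. Using $z^\top b=0$, (15), $n^2\rho\le1$ and Young's inequality, we find

$$\begin{gathered}m_1z_1^2\ge m_1|z|^2-4G,\qquad|z_1b_1|=|z_\perp^\top b|\le2G,\\ \rho^{-1}|z_1\beta^\top u|\le\sqrt{6FH},\qquad n|z_\perp^\top u|\le2\sqrt{6GH},\\ \rho^{-1}\sqrt{m_1}\,|z_1w_1|+n|z^\top d|\le\frac{m_1|z|^2}{2\rho}+\rho W .\end{gathered}$$

With (14), these estimates yield

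$$\dot Y\le-\frac{m_1|z|^2}{2\rho}+K(F+G+\rho W).\tag{17}$$

*Step 4: the storage function.* Let $Z=U+c_1\alpha+c_2Y$. Choose the absolute constant $c_1>0$ small, and then $c_2>0$ smaller. By (14), (16) and (17),

$$\dot Z\le-cD+K\rho W,\qquad D=F+G+m_1|z|^2/\rho .\tag{18}$$

We claim that $nZ|z|^2\le KD$. Since $Y\le2\alpha$, it suffices to treat $\alpha$ and $U$. As $|z|\le1$,

$$n\alpha|z|^2=\frac{n^2|z|^2}{\rho}+\frac{(\alpha^2-n^2)|z|^2}{\rho}\le D .$$

Also, $U|z|^2=2|v|^2z^\top Mz\le2|z||\psi|$. Therefore $nU|z|^2\le n^2|z|^2+G\le2D$, and the claim follows.

Since $Z\ge c_1n\rho$, inequality (18) now gives

$$\tfrac d{dt}(n\log Z)\le-c\,n^2|z|^2+KW .$$

Finally, $Z(t)\ge c_1n=Z(0)$ and $n^2\ge m_1/4$. Integration yields $m_1\int|z|^2\le K\int W$. ∎

### 3.2 Exact Gain of the Invariant Filter

For the invariant filter, $N\equiv N_*$. We use storage functions which are quadratic in $v$. These are the chordal functions suggested for future study in [1, Remark 4].

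**Theorem 3.** *(a) For every $M$ satisfying (3) and every $\gamma\in[2\gamma_*/\sqrt3,\infty]$,*

$$\Gamma_{\rm inv}=\Gamma_1=\gamma_*\sqrt{2-\gamma_*^2/\gamma^2}.$$

*In particular, the stationary invariant extended Kalman filter has global gain $\sqrt2\,\gamma_*$.*

*(b) Suppose that $m_2=m_1$ or $m_2=m_3$, and let $\gamma>\gamma_*$. Then $\Gamma_{\rm inv}$ is the least $\Gamma\ge\Gamma_1$ for which*

$$\sigma_3m_3(1-s_3)\le\sigma_1m_1(1+s_1)+2\sigma_2(m_3-m_1),\qquad s_j=\sqrt{1-\Gamma_j^2/\Gamma^2}.\tag{19}$$

*Proof.* Fix $\Gamma\ge\Gamma_1$, with $s_j$ as in (19). Let $V=4v^\top Xv$, where $X=\operatorname{diag}(x_1,x_2,x_3)\succeq0$ has equal entries wherever $M$ does. By (7), $\dot V=2\xi^\top\varphi$ with $\varphi=Xz+2v\times Xv$. Completing squares in (10) gives

$$L-\dot V\ge\sum_jh_j\big[\psi_j^2-(\varphi_j/\sigma_j-\psi_j)^2\big].$$

Put $A_j=m_jz_j$, and define $p_j,q_j$ by

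$$x_j=\sigma_jm_j(1+p_j),\qquad x_{j+2}-x_{j+1}=\sigma_j(m_{j+2}-m_{j+1})(1+q_j),$$

with $q_j=0$ if $m_{j+1}=m_{j+2}$. Then $\psi_j=A_j+b_j$ and $\varphi_j/\sigma_j-\psi_j=p_jA_j+q_jb_j$. Hence $W-\dot V-\Gamma^{-2}|z|^2\ge Q$, where

$$Q=\sum_jh_j\big[s_j^2A_j^2+2A_jb_j+b_j^2-(p_jA_j+q_jb_j)^2\big].\tag{20}$$

Thus $Q\ge0$ on $SO(3)$ implies $\Gamma_{\rm inv}\le\Gamma$.

Note also that $\sigma_j=\sigma(m_j)$, where $\sigma(m)=\sqrt{m-\mu}/(2m-\mu)$ satisfies

$$\frac{m\sigma'(m)}{\sigma(m)}=-\frac12+\frac{\mu^2}{2(m-\mu)(2m-\mu)}.\tag{21}$$

*Part (a).* Normalize $m_1=1$, so that $\mu\le\frac34$, and take $\Gamma=\Gamma_1$. Choose

$$x_1=\sigma_1,\qquad x_2=\sigma_1+\sigma_3(m_2-1),\qquad x_3=\sigma_1+\sigma_2(m_3-1).$$

Then $s_1=p_1=q_2=q_3=0$. Define $\Delta_j=h_1/(h_jm_j)-1$. Subtracting $2h_1z^\top b=0$ from (20) gives

$$Q=h_1(1-q_1^2)b_1^2+\sum_{j=2,3}h_j\big[(s_j^2-\Delta_j^2-p_j^2)A_j^2+(b_j-\Delta_jA_j)^2\big].\tag{22}$$

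It remains to show that the coefficients are nonnegative. For $m\ge1$, the right side of (21) lies in $[-\frac12,\frac12]$, and it is nonpositive for $m\ge\frac98$. Therefore, for $m,m'\ge1$,

$$\Big|\frac{\sigma(m')}{\sigma(m)}-1\Big|\le\sqrt{\max\Big(\frac m{m'},\frac{m'}m\Big)}-1,\qquad\sigma_2\le\sqrt{\tfrac98}\,\sigma_1 .\tag{23}$$

If $m_2<m_3$, then

$$\sigma_1(1+q_1)=\sigma_2+(\sigma_2-\sigma_3)\frac{m_2-1}{m_3-m_2}.$$

By (23), $|\sigma_3-\sigma_2|\le\sigma_2(m_3-m_2)/(2m_2)$. The displayed quantity therefore lies in $[\frac12\sigma_2,\frac32\sigma_2]\subset[0,2\sigma_1]$. Hence $|q_1|\le1$.

Now let $\{j,j'\}=\{2,3\}$, and put $\zeta=1/m_j$ and $\nu=\mu/(2-\mu)\le\frac35$. Direct calculation gives $\Delta_j=\nu(1-\zeta)$ and $s_j^2=(1-\zeta)(1-\nu\zeta)$. Thus

$$s_j^2-\Delta_j^2\ge(1-\nu)(1-\zeta)\ge\tfrac25(1-\zeta).$$

On the other hand, $p_j=\zeta(\sigma_1/\sigma_j-1)+(1-\zeta)(\sigma_{j'}/\sigma_j-1)$. By (23),

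$$|p_j|\le\sqrt\zeta\,(1-\sqrt\zeta)+(1-\zeta)\big(\sqrt{m_3/m_2}-1\big).$$

The first term is at most $\frac13\sqrt{1-\zeta}$, because $9y^2(1-y)\le1+y$ on $[0,1]$. To see this, use $y(1-y)\le\frac14$ for $y\le\frac45$, and $y^2(1-y)\le\frac15$ otherwise. By (3), $m_2/m_3\ge\max(\frac12,1-\zeta)$, so the second term is at most $(1-2^{-1/2})\sqrt{1-\zeta}$. Since $(\frac43-2^{-1/2})^2<\frac25$, we obtain $p_j^2\le s_j^2-\Delta_j^2$.

Hence $Q\ge0$ and $\Gamma_{\rm inv}\le\Gamma_1$. The reverse inequality was shown in Section 2.

*Part (b), sufficiency.* Two indices share an eigenvalue of $M$, and therefore share the values of $h_j,p_j,q_j$. For the remaining index, $b_j=0$. The cross terms in (20) are thus a multiple of $z^\top b=0$, and

$$Q=\sum_jh_j\big[(s_j^2-p_j^2)A_j^2+(1-q_j^2)b_j^2\big].$$

This is nonnegative provided that

$$\sigma_jm_j(1-s_j)\le x_j\le\sigma_jm_j(1+s_j)\quad(j=1,3),\qquad0\le x_3-x_1\le2\sigma_2(m_3-m_1).$$

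By (21), $m\sigma(m)$ is increasing, so the largest difference $x_3-x_1$ allowed by the first condition is nonnegative. The smallest is at most $2\sigma_2(m_3-m_1)$ precisely when (19) holds. In that case a suitable $X$ exists.

*Part (b), necessity.* Drive $E$ around the loop formed by three arcs:

- $\exp(\theta e_1^\times)$, with $\theta$ increasing from $0$ to $\pi$;
- $\exp(\theta e_2^\times)\exp(\pi e_1^\times)$, with $\theta$ increasing from $0$ to $\pi$;
- $\exp(\theta e_3^\times)$, with $\theta$ decreasing from $\pi$ to $0$.

On the second arc, $z=0$ and $\psi=(m_3-m_1)\sin\theta\,e_2$. On arc $j$, formula (10) gives

$$L-\Gamma^{-2}|z|^2=h_jn_j^2\dot\theta^2+2\sigma_jm\,\dot\theta\sin\theta+h_jm^2s^2\sin^2\theta,$$

where $(m,s)$ equals $(m_1,s_1)$, $(m_3-m_1,1)$ and $(m_3,s_3)$, respectively. Choose the speed $n_j|\dot\theta|=ms\sin\theta+\epsilon$, with $\epsilon>0$. Each arc then takes finite time. Its integral is at most $4\sigma_jm(s\pm1)+\pi\sigma_j\epsilon$, the sign being that of $\dot\theta$. The total is at most

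$$4\big[\sigma_1m_1(1+s_1)+2\sigma_2(m_3-m_1)-\sigma_3m_3(1-s_3)\big]+O(\epsilon).$$

If (19) fails, this is negative for small $\epsilon$, so (4) fails. ∎

### 3.3 Worst-case Disturbances Near the Optimal Level

We return to the standard filter. As $\gamma\downarrow\gamma_*$, its stationary matrix gain becomes unbounded along the eigenspace of $m_1$. Disturbances can exploit this unless that eigenspace is all of $\mathbb R^3$.

**Theorem 4.** *(a) If $M$ is a multiple of $I$, then $\Gamma_{\rm std}=\Gamma_1<\gamma$ for every $\gamma>\gamma_*$.*

*(b) Otherwise, for all $\gamma>\gamma_*$ sufficiently close to $\gamma_*$, there are disturbances which violate (4) with $\Gamma=\gamma$, while the error angle starts at zero and stays below $\pi/2$.*

*(c) Suppose that $m_1=m_2<m_3$, and let $\theta_0>0$. There is $c>0$, depending on $M$ and $\theta_0$, such that for all $\gamma>\gamma_*$ sufficiently close to $\gamma_*$, inequality (4) with $\Gamma=c(\gamma-\gamma_*)^{-1/4}$ is violated while the error angle starts at zero and stays below $\theta_0$. Moreover, $\Gamma_{\rm std}$ has exact order $(\gamma-\gamma_*)^{-1/4}$.*

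*The violations in (b) and (c) exist for every $\omega$ and every $P(0)\succ0$.*

*Proof.* In case (a), $N_*$ commutes with $u^\times$, so $N\equiv N_*$ and the two filters coincide. Condition (19) holds at $\Gamma=\Gamma_1$, and Theorem 3(b) applies.

For (b) and (c), it suffices to consider $N(0)=N_*$. Indeed, on an initial interval without disturbances, $E=I$ and $\dot N=N_*^2-N^2$. Comparison with the diagonal solutions starting at multiples of $I$ shows that $N\to N_*$ from any $N(0)\succ0$. A strict violation on a finite interval persists under small changes of the initial $N$.

*Part (c).* We use a coning motion [12]. For small $\chi>0$, let $a=2\pi(\sin\chi,0,\cos\chi)^\top$. Take $d=0$, and choose $u$ so that

$$E(t)=\exp\Big(\frac t{n_1}a^\times\Big)\exp\Big(-\frac t{n_1}a_3e_3^\times\Big),\qquad0\le t\le n_1 .$$

Then $\bar u=E^\top u$ is orthogonal to $e_3$, and $|\bar u|=2\pi\sin\chi/n_1$. The motion ends at a rotation about $e_3$ through the angle $2\pi(1-\cos\chi)>0$. As $\chi\to0$, the whole path tends uniformly to $I$. We may therefore fix $\chi$, independently of $\gamma$, so that the error stays below $\min(\theta_0,\pi/2)$.

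For one further unit of time, take $E=\exp(\theta e_3^\times)$ with $\dot\theta=-(m_3/n_3)\sin\theta$, again with $d=0$. Since $n_3\ge\sqrt{m_3-m_1}$, the integral of $|z|^2$ over this phase is bounded below by a positive constant independent of $\gamma$.

By (5), the matrix $\bar N=E^\top NE$ obeys

$$\dot{\bar N}=E^\top N_*^2E-\bar N^2 .$$

By Lemma 1, the right side is bounded uniformly in $\gamma$. Thus $\bar N-N_*=O(n_1)$ in the first phase. In the second phase $E$ commutes with $N_*$, and Gronwall's inequality preserves this estimate.

In the first phase $N_*\bar u=n_1\bar u$, so $Nu=E\bar N\bar u=O(1)$ and $w=O(1)$. In the second, $N_*u+\psi=0$, so $w=O(n_1)$. Altogether, $\int W=O(n_1)$.

The ratio $\int|z|^2/\int W$ is therefore at least a constant times $1/n_1$. Inequality (11) gives a matching upper bound. Since $n_1^2=\gamma_*^{-2}-\gamma^{-2}$, this proves (c), and also (b) when $m_1=m_2$.

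*Part (b) when $m_1<m_2$.* For prescribed bounded $u$ and $d$ on a finite interval, consider

$$J=\int\Big(|d|^2+\big|M^{-1/2}(Nu+\psi)\big|^2-\mu|z|^2\Big)dt .$$

The path $E$ does not depend on $\gamma$. The equation for $N$ involves no inverse, and its solutions are uniformly bounded by Lemma 1. Hence $N$ and $J$ extend continuously to $\gamma=\gamma_*$, where $\mu=m_1$, $n_1=0$ and $N\succeq0$. It suffices to make $J$ negative there.

Fix $\theta\in(0,\pi/2)$ with $2\cos\theta<m_1/m_2$. We use three phases.

*First phase.* For a time $T_0$, take $u=0$ and $d=(\theta/T_0)e_1$. Then $N=N_*$ and $|M^{-1/2}\psi|^2=m_1|z|^2$. The contribution to $J$ is $\theta^2/T_0$.

*Second phase.* For a time $T$, take $u=-d=\epsilon e_2$. The error stays at $\exp(\theta e_1^\times)$, and $Ne_2=n_2e_2$ by (8). The contribution is

$$\epsilon^2T(1+n_2^2/m_2)=\epsilon^2T(2-m_1/m_2).$$

During this phase,

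$$\begin{aligned}\dot N_{13}&=\epsilon(N_{33}-N_{11})-(N_{11}+N_{33})N_{13},\\ \dot N_{11}&=2\epsilon N_{13}-N_{11}^2-N_{13}^2 .\end{aligned}$$

Expand in $\epsilon$ with $T$ fixed, measuring $t$ from the start of the phase. This gives

$$N_{13}=\epsilon(1-e^{-n_3t})+O(\epsilon^2),\qquad\dot N_{11}=\epsilon^2(1-e^{-2n_3t})+O(\epsilon^3).$$

At the end of the phase, therefore,

$$N_{11}\ge\epsilon^2\Big(T-\frac1{2n_3}\Big)+O(\epsilon^3),\qquad|Ne_1|^2\le\epsilon^2+O(\epsilon^3).$$

*Third phase.* For one unit of time, take $u=-\theta e_1$ and $d=0$. The error angle is $\theta(1-t)$. By (8), $|Ne_1|$ does not increase, and $\dot N_{11}=-|Ne_1|^2$. The integrand of $J$ equals

$$\theta^2|M^{-1/2}Ne_1|^2-2\theta\sin\big(\theta(1-t)\big)N_{11}.$$

The contribution is thus at most

$$\epsilon^2\Big[\frac{\theta^2}{m_1}-2(1-\cos\theta)\Big(T-\frac1{2n_3}-1\Big)\Big]+O(\epsilon^3).$$

Adding the three contributions, we obtain

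$$J\le\frac{\theta^2}{T_0}+\epsilon^2\Big[\Big(2\cos\theta-\frac{m_1}{m_2}\Big)T+2+\frac1{n_3}+\frac{\theta^2}{m_1}\Big]+O(\epsilon^3),$$

where the remainder does not depend on $T_0$. Choose $T$ so that the bracket is negative, then $\epsilon$ small, and then $T_0$ large. This gives $J<0$, with an error angle never exceeding $\theta<\pi/2$. ∎

**Remark 5.** With two reference vectors, $m_3=m_1+m_2$, so $M$ is never a multiple of $I$. The guarantee stated in [1] therefore fails near $\gamma_*$ for every two-vector arrangement. This happens although the Riccati equation has a bounded positive definite solution for all time.

**Remark 6.** The global bounds control the sine of the error angle, which is the penalty used in [1]. Neither filter has a finite global gain to the angle itself. A disturbance of finite energy can steer $E$ to a half-turn about $e_1$, where $\psi=0$ and the error then remains.

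## 4 Examples

The values in this section are computed from Theorem 3(b).

### 4.1 Case A

Consider two orthogonal unit references with $k_1=k_2=1$. Then $M=\operatorname{diag}(1,1,2)$ and $\gamma_*=1$. Table 1 shows that lowering $\gamma$ improves the global gain at first and eventually degrades it.

| Design level $\gamma$ | Linearized gain $\Gamma_1$ | Global gain $\Gamma_{\rm inv}$ |
|---|---|---|
| $\infty$ | 1.41 | 1.41 |
| 1.1 | 1.08 | 1.08 |
| 1.01 | 1.01 | 1.01 |
| 1.001 | 1.00 | 1.32 |
| 1.0001 | 1.00 | 2.18 |

*Table 1: Gains of the invariant filter in Case A.*

At $\Gamma=\gamma$ one has $s_j=n_j^2/m_j$. The invariant filter therefore meets its design level if and only if

$$(1-n_1^2)(1+n_1^2)^{3/2}\le n_1(3+n_1^2)^2 .$$

The threshold is $\gamma\approx1.0062$, so the interval of failure is narrow in this example. As $\gamma\downarrow1$, expanding (19) gives $\Gamma_{\rm inv}\sim\frac14(1-\gamma^{-2})^{-1/4}$.

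### 4.2 Case B

Suppose that $m_1<m_2=m_3$, as happens for three or more equally weighted directions spread evenly around a narrow cone. As $\gamma\downarrow\gamma_*$, condition (19) becomes $m_3(1-s_3)\le2(m_3-m_1)$. Therefore

$$\lim_{\gamma\downarrow\gamma_*}\frac{\Gamma_{\rm inv}^2}{\gamma_*^2}=\max\Big\{1,\ \frac{2m_3-m_1}{4(m_3-m_1)}\Big\}.$$

In this limit, the invariant filter attains the linear optimum globally exactly when $m_3\ge\frac32m_1$.

## 5 Conclusion

The actual gain of the $H_\infty$ attitude filter of [1] has been studied for fixed references, zero initial error and stationary initialization. For $\gamma\ge2\gamma_*/\sqrt3$, the standard filter is globally within an absolute factor of the linear optimum, and the invariant filter has exactly its linearized gain. Near $\gamma_*$, the design level of the standard filter is a valid bound only for isotropic information, and the gain can diverge.

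We have not optimized the constant $C$, nor computed the length of the interval on which the standard filter fails. The exact gain of the invariant filter also remains open when $M$ has three distinct eigenvalues and $\gamma<2\gamma_*/\sqrt3$.

## References

[1] F. Aslam and M. F. Haydar, "Nonlinear $H_\infty$ filtering on the Special Orthogonal Group $SO(3)$ using vector directions," arXiv:2201.08998, 2022.

[2] J. L. Crassidis, F. L. Markley, and Y. Cheng, "Survey of nonlinear attitude estimation methods," *J. Guidance, Control, and Dynamics*, vol. 30, no. 1, pp. 12–28, 2007.

[3] F. L. Markley, N. Berman, and U. Shaked, "$H_\infty$-type filter for spacecraft attitude estimation," *Spaceflight Dynamics 1993*, pp. 697–711, 1993.

[4] M.-A. Lavoie, J. Arsenault, and J. R. Forbes, "An invariant extended $H_\infty$ filter," *Proc. 58th IEEE Conf. Decision and Control*, pp. 7905–7910, 2019.

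[5] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state-feedback $H_\infty$ control," *IEEE Trans. Automatic Control*, vol. 37, no. 6, pp. 770–784, 1992.

[6] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, no. 5, pp. 1203–1218, 2008.

[7] K. Jensen, "Generalized nonlinear complementary attitude filter," arXiv:1110.0274, 2011.

[8] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, no. 4, pp. 1797–1812, 2017.

[9] S. Berkane and A. Tayebi, "On the design of attitude observers on the Special Orthogonal Group $SO(3)$," arXiv:1606.06208, 2016.

[10] M. Zamani, J. Trumpf, and R. Mahony, "Minimum-energy filtering for attitude estimation," *IEEE Trans. Automatic Control*, vol. 58, no. 11, pp. 2917–2921, 2013.

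[11] P. van Goor and R. Mahony, "Global minimum energy state estimation for embedded nonlinear systems with symmetry," arXiv:2409.08623, 2024.

[12] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Applied Mechanics*, vol. 25, pp. 210–213, 1958.
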